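# A Short Proof of an Invariant-Point Theorem in Banach Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Long's invariant-point theorem concerns a reflexive, transitive, closed-valued map on a closed subset of a Banach space. It gives a directional invariant point when the steps of every directional orbit tend to zero, as measured by the minimal time function of a nonempty, bounded, closed and convex set. We give a short, self-contained proof of the full statement. One orbit is constructed by minimizing, at each step, the integer part of the reciprocal of the step time. This minimum is always attained, so the proof needs no supremum or diameter, no error terms, and no truncation or change of metric. Comparisons with earlier proofs and an application to equilibrium problems are included.

## 1 Introduction

Many existence results in nonlinear analysis, including the Ekeland variational principle [3], amount to finding a point that a set-valued map sends only to itself. Dancs, Hegedüs and Medvegyev [2] gave a general criterion for such a point to exist in a complete metric space. The main result of Long [8, Theorem 3.1] is a directional version of this criterion in Banach spaces, with a minimal time function in place of the distance.

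The usual proofs build an orbit along which the values of the map shrink to a point, and they do so in one of two ways. The first shows by contradiction, using an auxiliary orbit, that arbitrarily small values can be reached from every point. A second recursion then produces the required orbit (cf. Turinici [9] and Granas and Horvath [4]). The other way is to take a sufficiently long step each time. In [2, 8], the step is compared with a diameter, up to an error term and after passing to a bounded metric. Bao and Théra [1] compare it with the supremum of the available step lengths, which must then be finite. The most economical unrestricted rule that we know truncates this supremum at 1 and asks for a step exceeding half of the result. It is used in work on the long orbit or empty value principle of Ivanov and Zlateva [6]; see Kamburova [7, (2) and (14)].

In this paper we keep the long-step strategy of [2] and the directional sets of [8], but replace approximate maximization by exact minimization. A step of time $t$ receives the label $\lfloor 1/t\rfloor\in\{0,1,\dots,+\infty\}$, and we take a step with the least label. Such a step exists whether the available times are bounded, unbounded, infinite or all zero, and its label bounds all the other steps at once. Choosing a least integer in this way is a classical device, familiar from the proof of the Hahn decomposition theorem [5, §29]. Our contribution is its use for the invariant-point theorem, where we have not seen it before. No result from the cited works is used in the proofs.

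Section 2 fixes the notation and records the elementary facts needed. Section 3 contains the theorem, its order-theoretic form, their proofs and a comparison with earlier arguments. Section 4 recovers Long's variational principle for equilibrium problems, and Section 5 concludes.

## 2 Notations and Preliminaries

We adopt the conventions $\inf\emptyset=+\infty$, $1/0=+\infty$, $1/(+\infty)=0$ and $\lfloor+\infty\rfloor=+\infty$, where $\lfloor\cdot\rfloor$ is the integer part.

Let $F$ be a nonempty subset of a real normed space $X$. Its *minimal time function* is

$$T_F(x,y):=\inf\{t\ge 0\mid y\in x+tF\},\qquad x,y\in X. \tag{1}$$

We write $\operatorname{dom}T_F(x,\cdot):=\{y\in X\mid T_F(x,y)<+\infty\}$, and we denote by $K$ the closure of $\operatorname{cone}F:=\bigcup_{t\ge0}tF$. Note that $0\in K$.

**Lemma 2.1** *Let $F$ be nonempty and convex, and let $M>0$ satisfy $\|u\|\le M$ for all $u\in F$. Then, for all $x,y\in X$,*

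$$\overline{\operatorname{dom}T_F(x,\cdot)}=x+K,\qquad K+K\subset K,\qquad \|y-x\|\le M\,T_F(x,y).$$

*Proof* By (1), $\operatorname{dom}T_F(x,\cdot)=x+\operatorname{cone}F$. By convexity, $sF+tF\subset(s+t)F$ for $s,t\ge0$, so $\operatorname{cone}F$ is closed under addition. Taking closures gives the first two assertions. The third holds because $y\in x+tF$ implies $\|y-x\|\le Mt$. □

## 3 Sufficient Conditions for Invariant Points

A point $\bar x$ is an *invariant point* of a set-valued map $G$ if $G(\bar x)=\{\bar x\}$. The following result is [8, Theorem 3.1]. There $F$ is also assumed closed, which the proof below does not use.

**Theorem 3.1** *Let $A$ be a closed subset of a Banach space $X$, and let $F\subset X$ be nonempty, bounded and convex. Suppose that $G:A\rightrightarrows A$ has the following properties:*

(i) *each set $G(x)$ is closed and contains $x$;*

(ii) *$G(y)\subset G(x)$ whenever $y\in G(x)$;*

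(iii) *$T_F(x_n,x_{n+1})\to0$ for every sequence in $A$ with $x_{n+1}\in G(x_n)\cap\overline{\operatorname{dom}T_F(x_n,\cdot)}$ for all $n\ge1$.*

*Then, for each $x_0\in A$, some $\bar x\in G(x_0)$ satisfies*

$$G(\bar x)\cap\overline{\operatorname{dom}T_F(\bar x,\cdot)}=\{\bar x\}.$$

*In particular, $\bar x$ is an invariant point of $G$ provided that $G(\bar x)\subset\overline{\operatorname{dom}T_F(\bar x,\cdot)}$.*

We also state the order-theoretic form [8, Theorem 3.2]. An element $\bar x$ of a preordered set $B$ is *strictly minimal* in $B$ if no $y\in B\setminus\{\bar x\}$ satisfies $y\preceq\bar x$.

**Theorem 3.2** *Let $X$, $A$ and $F$ be as in Theorem 3.1, and let $\preceq$ be a preorder on $A$ such that:*

(i) *each set $L(x):=\{y\in A\mid y\preceq x\}$ is closed;*

(ii) *$T_F(x_n,x_{n+1})\to0$ whenever $x_{n+1}\preceq x_n$ and $x_{n+1}\in\overline{\operatorname{dom}T_F(x_n,\cdot)}$ for all $n\ge1$.*

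*Then, for each $x_0\in A$, some $\bar x\preceq x_0$ is strictly minimal in $A\cap\overline{\operatorname{dom}T_F(\bar x,\cdot)}$. It is strictly minimal in $A$ provided that $L(\bar x)\subset\overline{\operatorname{dom}T_F(\bar x,\cdot)}$.*

*Proof of Theorem 3.1* Take $M$ as in Lemma 2.1 and put

$$H(x):=G(x)\cap\overline{\operatorname{dom}T_F(x,\cdot)}=G(x)\cap(x+K).$$

By (i), this set is closed and contains $x$. By (ii) and $K+K\subset K$,

$$y\in H(x)\ \Longrightarrow\ H(y)\subset H(x). \tag{2}$$

Starting from $x_0$, let $x_{n+1}$ be a point $y\in H(x_n)$ at which

$$\lfloor 1/T_F(x_n,y)\rfloor\in\{0,1,2,\dots,+\infty\} \tag{3}$$

takes its least value, and call this value $k_n$. By (iii), $k_n\to+\infty$. Every $y\in H(x_n)$ satisfies $k_n\le 1/T_F(x_n,y)$, so

$$\|y-x_n\|\le M\,T_F(x_n,y)\le M/k_n\qquad\text{for all } y\in H(x_n). \tag{4}$$

By (2), $x_m\in H(x_n)$ for $m\ge n$. Hence $(x_n)$ is a Cauchy sequence by (4), and its limit $\bar x$ lies in each of the closed sets $H(x_n)$. In particular, $\bar x\in G(x_0)$.

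If $y\in H(\bar x)$, then $y$ lies in every $H(x_n)$ by (2), so $x_n\to y$ by (4). Thus $H(\bar x)=\{\bar x\}$, as required. The last assertion is immediate. □

*Proof of Theorem 3.2* Apply Theorem 3.1 with $G=L$. □

The same argument proves the theorem of [2] in its original setting.

**Corollary 3.1** *Let $(A,d)$ be a complete metric space, and let $G:A\rightrightarrows A$ satisfy* (i) *and* (ii) *of Theorem 3.1. Suppose that $d(x_n,x_{n+1})\to0$ whenever $x_{n+1}\in G(x_n)$ for all $n$. Then every set $G(x_0)$ contains an invariant point of $G$.*

*Proof* Repeat the argument from (2) onward with $H=G$ and $M=1$, using $d$ in place of both $T_F$ and the norm distance. □

**Remark 3.1** To compare the proofs on equal terms, we write each earlier construction for the map $H$. Let $\rho$ be the distance or generalized distance used, and put $r_n:=\sup_{y\in H(x_n)}\rho(x_n,y)$.

| Argument | Requirement on $x_{n+1}\in H(x_n)$ | What makes the choice possible |
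|---|---|---|
| Small values, cf. [4, 9] | $H(x_{n+1})$ is smaller than a prescribed tolerance | A separate proof by contradiction, with its own recursion |
| Diameters [2, 8] | $\rho(x_n,x_{n+1})\ge\frac12\operatorname{diam}H(x_n)-2^{-n}$ | A bounded equivalent metric and an approximation of the diameter |
| Suprema [1, (4.4)] | $\rho(x_n,x_{n+1})\ge r_n-2^{-n}$ | Error terms and finiteness of $r_n$, which can fail (Example 3.1) |
| Truncated suprema [7, (14)] | $\rho(x_n,x_{n+1})>\frac12\min\{1,r_n\}$ | Truncation for $r_n=+\infty$, a factor $\frac12$ for nonattainment, and separate treatment of $r_n=0$ |
| Present proof | $x_{n+1}$ minimizes (3) | Every nonempty subset of $\{0,1,\dots,+\infty\}$ has a least element |

The truncated rule is the closest to ours. Relative to it, the saving lies in the selection step, where one minimum replaces the supremum and its three safeguards. The passage to the limit is standard. Relative to [8], we also dispense with the attainment of the infimum in (1) and with Cantor's intersection theorem.

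The next example shows that unbounded and infinite step times do occur under the hypotheses of Theorem 3.1, so any proof of the full statement must allow for them.

**Example 3.1** In both cases below, let $x_0=0$, $G(0)=A$, and $G(x)=\{x\}$ for $x\ne0$. Every orbit moves at most once, and (i)–(iii) hold.

(a) Let $X=\mathbb R$, $A=\{0,1,2,\dots\}$ and $F=[0,1]$. The times $T_F(0,y)=y$ are finite but unbounded on $H(0)=A$, so none is within a finite error of their supremum. Rule (3) gives $k_0=0$ and selects any integer $x_1\ge2$.

(b) Let $X=\ell^2$, $F=\{u\mid |u_j|\le4^{-j}\text{ for all }j\ge1\}$, $v=(2^{-j})_{j\ge1}$ and $A=\{0,v\}$. Since $\operatorname{cone}F$ contains all finitely supported sequences, $K=X$. However, $v\notin\operatorname{cone}F$. Thus $v\in H(0)$ and $T_F(0,v)=+\infty$. Rule (3) gives $k_0=0$ and $x_1=v$.

In each case $x_1$ is an invariant point, and the rule continues with $k_n=+\infty$ and $x_n=x_1$ for all $n\ge1$.

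Neither boundedness nor convexity of $F$, the two properties used in Lemma 2.1, can be deleted from Theorem 3.1.

**Example 3.2** (a) Let $X=A=F=\mathbb R$ and $G(x)=\mathbb R$. Then $T_F\equiv0$, so (i)–(iii) hold, but the conclusion fails.

(b) Let $X=\mathbb R^2$ and $F=[0,1]e_1\cup[0,1]e_2$, where $e_1,e_2$ is the standard basis. Put $a_1=0$, and let $a_{j+1}-a_j$ equal $e_1/j$ for odd $j$ and $e_2/j$ for even $j$. Since $\|a_j\|\to+\infty$, every subset of $A:=\{a_j\mid j\ge1\}$ is closed. The map $G(a_j):=\{a_m\mid m\ge j\}$ satisfies (i) and (ii), and

$$G(a_j)\cap\overline{\operatorname{dom}T_F(a_j,\cdot)}=\{a_j,a_{j+1}\},\qquad T_F(a_j,a_{j+1})=1/j.$$

A sequence as in (iii) either is eventually constant or has indices tending to infinity. Hence (iii) holds, but the conclusion fails at every point of $A$.

## 4 Applications

We now recover Long's variational principle for equilibrium problems [8, Theorem 4.1]. The map $G$ is the one used there, and a single summation verifies condition (iii) of Theorem 3.1.

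**Theorem 4.1** *Let $X$, $A$ and $F$ be as in Theorem 3.1, with $F$ closed. Suppose that $g:A\times A\to\mathbb R\cup\{+\infty\}$ satisfies, for all $x,y,z\in A$:*

(i) *$g(x,x)=0$, and $g(x,\cdot)$ is lower semicontinuous;*

(ii) *$g(x,z)\le g(x,y)+g(y,z)$;*

(iii) *$g(x,\cdot)$ is bounded below on $A\cap(x+K)$.*

*Then, for each $x_0\in A$ and $\epsilon>0$, there is $\bar x\in A$ such that $g(x_0,\bar x)+\epsilon T_F(x_0,\bar x)\le0$ and*

$$g(\bar x,y)+\epsilon T_F(\bar x,y)>0\qquad\text{for all } y\in A\setminus\{\bar x\}.$$

*Proof* We have $T_F(x,x)=0$, and the inclusion $sF+tF\subset(s+t)F$ gives the triangle inequality for $T_F$.

To see that $T_F(x,\cdot)$ is lower semicontinuous, let $y_j\to y$ with $T_F(x,y_j)\le\lambda<+\infty$. Write $y_j=x+t_ju_j$ with $u_j\in F$ and $0\le t_j\le\lambda+1/j$, and pass to a subsequence with $t_j\to t\le\lambda$. If $t=0$, then $y=x$ because $F$ is bounded. If $t>0$, then $(y-x)/t\in F$ because $F$ is closed. In both cases $T_F(x,y)\le\lambda$.

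It follows that

$$G(x):=\{y\in A\mid g(x,y)+\epsilon T_F(x,y)\le0\}$$

satisfies (i) and (ii) of Theorem 3.1. Also, $G(x)\subset\operatorname{dom}T_F(x,\cdot)$. If $x_{n+1}\in G(x_n)$ for all $n\ge1$, then

$$\epsilon\sum_{j=1}^nT_F(x_j,x_{j+1})\le-\sum_{j=1}^n g(x_j,x_{j+1})\le-g(x_1,x_{n+1}).$$

The right-hand side is bounded above, since $x_{n+1}\in G(x_1)\subset A\cap(x_1+K)$. Hence $T_F(x_n,x_{n+1})\to0$. Theorem 3.1 now gives $\bar x\in G(x_0)$ with $G(\bar x)=\{\bar x\}$, which is the assertion. □

## 5 Conclusions

Long's theorem follows from one recursion, one use of the orbit condition and the single estimate (4). That estimate gives both the convergence of the orbit and the directional invariance of its limit. The minimal time function enters only through the orbit condition and Lemma 2.1. The same selection rule proves the Dancs–Hegedüs–Medvegyev theorem in any complete metric space.
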